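\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=16.00cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Z{\mathbb{Z}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\title{The asymptotically optimal parameters of the extrapolated SOR method for periodic elliptic schemes without consistent ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Young's formula for the optimal parameter of the Successive Over-Relaxation (SOR) method requires a consistently ordered matrix, which excludes point relaxation of the usual high-order schemes. We remove this requirement for the extrapolated SOR (AOR) method, to leading order in the mesh size. The result holds in any dimension $d\ge2$ for symmetric positive definite discretizations with a periodic elliptic stencil, a periodic ordering and stable boundary rows. Examples are Dirichlet problems on Lipschitz domains, and the five-point and compact nine-point schemes on a square with Dirichlet, Neumann or Robin sides. If $1-\nu$ is the largest Jacobi eigenvalue, the optimal relaxation parameter is asymptotically $2/(1+\sqrt{2R\nu})$ and the optimal rate is $\sqrt{8\nu/R}$. The number $R$ is explicit and depends only on the stencil and the ordering. This proves, for the extrapolated method, an estimate made by Garabedian in 1956 which is known to fail for the spectral radius of SOR. Ordinary SOR comes arbitrarily close to the same rate if it is followed by a mesh-independent number of averaged sweeps per digit of accuracy.
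\end{abstract}

\subsubsection*{keywords:}
Successive over-relaxation, Accelerated over-relaxation, Optimal relaxation parameter, Poisson equation, High-order schemes, Inconsistent orderings

\section{Introduction}
\label{intro}
The efficiency of the SOR method depends on the choice of its parameter $\omega$. For a consistently ordered positive definite matrix, Young's theory \cite{Young} gives the best choice in terms of the largest Jacobi eigenvalue $1-\nu$. For small $\nu$ the resulting convergence rate is $\sqrt{8\nu}$ to leading order. The domain and the boundary conditions enter only through $\nu$. However, the usual high-order difference schemes and finite elements are not consistently ordered. For Stieltjes matrices, Kahan's bounds give the rate at Young's parameter within a factor of two \cite{VargaBook}, and Varga \cite{Varga} showed that inconsistent orderings cannot improve on Young's rate. Garabedian \cite{Garabedian} regarded SOR as a scheme for a damped wave equation and obtained a heuristic optimal parameter for general domains. For the nine-point Laplacian on the unit square he predicted $\omega\simeq2-2.04\pi h$, which corresponds to the rate $2.35\pi h$. Separation of variables \cite{Vooren,ALY} shows that this is not the optimum of the spectral radius. Oscillatory modes decay more slowly than the smooth ones, and the best rate is only $1.79\pi h$. Adams, LeVeque and Young \cite{ALY} also explained why Garabedian's rate is nevertheless observed initially for smooth data. Mahmoodi Darian \cite{Darian} extended their perturbation analysis of a quartic equation to the high-order compact (HOC) scheme with unequal mesh sizes and with Neumann and Robin conditions. This approach needs separable eigenvectors. For compact schemes in three dimensions we know only of results for block SOR \cite{Block}, and the lack of results for wide high-order stencils is noted in \cite{Kobus}.

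In this article we show that a formula as simple as Young's holds without consistent ordering, once each SOR sweep is averaged with a small multiple of the previous iterate. This is the extrapolated SOR, or AOR, method of Hadjidimos \cite{AOR}. Its optimal parameters are known for consistently ordered matrices \cite{Avdelas}, and a conditional optimization for general matrices is given in \cite{Hallett}. We determine the leading-order optimum over both parameters for every periodic elliptic scheme and every periodic ordering, under the assumptions of Section \ref{sec:assume}. The only change in Young's formula is a factor $R$, which is found from a small linear system. For the nine-point scheme on a square mesh we obtain exactly Garabedian's values, and his rate is $31\%$ larger than the optimal SOR rate. We also show that the averaging can be postponed to the last few sweeps. We do not determine the minimizer of the spectral radius of SOR itself, but we give a general lower bound for that radius.

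The proof does not separate variables. It uses a discrete form of Garabedian's change of the time variable, which also underlies \cite{LT,ALY}. The change is chosen by a cell problem, as in periodic homogenization \cite{BLP}. The main point is that the error it leaves is Hermitian for undamped modes. This error can move an eigenvalue along the unit circle by much more than $h$, but near the point $1$ it changes the modulus only by a small multiple of $h$. The averaging removes the remaining eigenvalues.

The article is organized as follows. Section \ref{sec:2} describes the schemes, the iterations and the assumptions. Section \ref{sec:3} states and proves the main results. In Section \ref{sec:4} the assumptions are verified for different types of boundary conditions, and in Section \ref{sec:5} the parameters are computed for several schemes. Section \ref{conclusions} contains the conclusions. Two technical proofs are given in the appendices.

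\section{Poisson equation}
\label{sec:2}
We consider discretizations of the Poisson equation, or more generally of $-\nabla\cdot(\kappa\nabla u)=f$, in dimension $d\ge2$. The grid points are labelled by $x\in\Z^d$, and the mesh size $h$ tends to zero with fixed mesh ratios. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the unweighted complex $\ell^2$ product and norm, and $\nabla u$ for the undivided differences between nearest neighbors. The positive constants $c$ and $C$ do not depend on $h$.

An array $g_{xy}$, defined for $|x-y|\le\ell$, is called \emph{periodic} if it is unchanged when $x$ and $y$ are shifted by the same vector of $N\Z^d$. The range $\ell\ge1$ and the period $N$ are fixed. A \emph{periodic elliptic scheme} is a real symmetric periodic matrix $A^\infty$ on $\Z^d$, of range $\ell$ and with zero row sums, such that
\begin{equation}
\ip{A^\infty u}{u}\ge c\|\nabla u\|^2
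\label{e:ell}
\end{equation}
for all finitely supported $u$. Its weights $c_{xy}=-A^\infty_{xy}$, $x\ne y$, may have either sign. Central differences of any order, the HOC scheme and Lagrange finite elements of any degree on a uniform mesh are of this type.

The system to be solved has a real symmetric positive definite matrix $A$, indexed by a set $V\subset\Z^d$ of $n$ points. We extend $A$ by zero outside $V$ and write $\|u\|_A^2=\ip{Au}{u}$.

\subsection{Point and line SOR methods}
We divide $\Z^d$ into blocks, each contained in a hyperplane $x_i=\text{const}$, and order the blocks. Single points give the point method and grid lines give the line method. Let $\sigma_{xy}=1$, $0$ or $-1$ according as the block of $x$ precedes, equals or follows the block of $y$. We assume that the ordering is periodic, which means that $\sigma_{xy}$ is periodic for $|x-y|\le\ell$. This holds for the natural ordering, for the usual multicolor orderings, and for the serpentine ordering, in which successive rows are swept in opposite directions.

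Write $A=D-L-L^T$, where $D$ is the block diagonal part and $-L$ contains the couplings to earlier blocks. For real $\omega\ne0$ and $\gamma$, the iteration matrices of SOR and extrapolated SOR are
\begin{equation}
G=I-M^{-1}A,\qquad T=(1-\gamma)I+\gamma G,\qquad M=\omega^{-1}D-L .
\end{equation}
Thus $\omega$ is applied at each update, and $\gamma$ is applied after the whole sweep. We use the decomposition
\begin{equation}
M=\tfrac12A+\tau D+S,\qquad \tau=\frac1\omega-\frac12,\qquad S_{xy}=-\tfrac12A_{xy}\sigma_{xy},
\label{e:M}
\end{equation}
in which $S$ is skew-symmetric. With $v=M^{-1}Au$ it gives $\|u\|_A^2-\|Gu\|_A^2=2\tau\ip{Dv}{v}$. Hence $G$ and $T$ are contractions in $\|\cdot\|_A$ when $\tau\ge0$ and $0\le\gamma\le1$.

\subsection{Assumptions}
\label{sec:assume}
Let $\nu=\nu_1\le\dots\le\nu_n$ be the eigenvalues of $D^{-1}A$. We assume the following.
\begin{itemize}
\item[(A1)] The set $V$ lies in a cube of side $C/h$, and $n\ge ch^{-d}$. The matrix $A$ has range $\ell$ and bounded entries, $D\ge cI$, and $ch^2\le\nu\le Ch^2$.
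\item[(A2)] Every $u$ on $V$ has an extension $\tilde u$ to $\Z^d$, linear in $u$, with $\|\tilde u\|\le C\|u\|$ and $\|\nabla\tilde u\|\le C\|u\|_A$.
\item[(A3)] There are real numbers $\kappa_x$, $x\in\Z^d$, bounded uniformly in $h$, for which the defect $w_x=\sum_y|A_{xy}-\kappa_xA^\infty_{xy}|+|\nabla\kappa_x|$ satisfies
\[
\lim_{m\to\infty}\ \limsup_{h\to0}\ \sup_Q\ m^{-d}\sum_{x\in Q}w_x=0,
\]
where $Q$ runs over the cubes of side $m$.
\end{itemize}
Assumption (A3) says that $A$ is locally close to a multiple of $A^\infty$ except on a thin set, such as a boundary or an interface. The rows on this set are restricted only by symmetry and by the stability conditions (A1) and (A2). The singular pure Neumann problem is excluded.

\section{Optimal relaxation parameter}
\label{sec:3}
For a periodic array $g$ we define the weighted mean
\[
[g]=N^{-d}\sum_{x\in\{1,\dots,N\}^d}\ \sum_{y\ne x}c_{xy}g_{xy}.
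\]
Let $\psi$ run over the real functions on $\Z^d$ that are the sum of a linear and a periodic function, and put $(\partial\psi)_{xy}=\psi_y-\psi_x$. We define
\begin{equation}
R=\max_\psi\frac{[2\sigma\,\partial\psi-(\partial\psi)^2]}{[\sigma^2]}
=1-\min_\psi\frac{[(\sigma-\partial\psi)^2]}{[\sigma^2]}.
\label{e:R}
\end{equation}

This is well defined. A function supported in one block has $\|\nabla u\|\ge\|u\|$, so the block diagonal part $D^\infty$ of $A^\infty$ satisfies $D^\infty\ge cI$. Its mean row sum, which equals $[\sigma^2]$, is therefore positive. Next, apply \eqref{e:ell} to $e^{i\epsilon\psi}$ restricted to a cube, let the cube grow, and then let $\epsilon\to0$. This shows that $[(\partial\psi)^2]>0$ unless $\psi$ is constant, so the maximum is attained. Appendix \ref{s:B} proves that $R>0$.

If the weights are nonnegative, then $R\le1$. Equality holds exactly when $\sigma=\partial\psi$ on all couplings for some $\psi$, that is, when the scheme is consistently ordered.

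We put
\begin{equation}
\tau_*=\sqrt{\frac{R\nu}{2}},\qquad
\omega_*=\frac{2}{1+\sqrt{2R\nu}},\qquad
r=\sqrt{\frac{8\nu}{R}} .
\label{e:opt}
\end{equation}
The largest real part of a root of
\begin{equation}
\nu+\tau z+\tfrac18Rz^2=0
\label{e:quad}
\end{equation}
is $-s(\tau)$, where
\begin{equation}
s(\tau)=\frac4R\left(\tau-\Re\sqrt{\tau^2-\tau_*^2}\right).
\label{e:s}
\end{equation}
The function $s$ has its maximum $r$ only at $\tau=\tau_*$, which corresponds to $\omega=\omega_*$. Below, $\rho$ denotes the spectral radius.

\begin{theorem}
\label{t:1}
Let the scheme be periodic and elliptic, let the ordering be periodic, and assume (A1)--(A3).
\begin{itemize}
\item[(a)] For $0<\epsilon<1$ and $B\ge1$ there are $K$, $C_\epsilon$ and $h_0$ with the following property. If $h<h_0$, $h/B\le\tau\le Bh$ and $\frac12\le\gamma\le1-Kh$, then for all $k\ge0$
\begin{equation}
e^{-(1+\epsilon)\gamma s(\tau)k}\le\|T^k\|_A\le C_\epsilon\,e^{-(1-\epsilon)\gamma s(\tau)k}.
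\label{e:main}
\end{equation}
\item[(b)] As $h\to0$, the infimum over all real $\omega\ne0$ and $\gamma$ satisfies
\[
\inf_{\omega,\gamma}\rho(T)=1-(1+o(1))\,r .
\]
It is attained to this accuracy by $\omega=\omega_*$ and any $\gamma$ with $\gamma\to1$ and $(1-\gamma)/h\to+\infty$. All parameters that attain it to this accuracy satisfy $(2-\omega)/(2-\omega_*)\to1$ and $\gamma\to1$.
\end{itemize}
\end{theorem}

The second theorem concerns ordinary SOR sweeps.

\begin{theorem}
\label{t:2}
Under the same assumptions the following hold.
\begin{itemize}
\item[(a)] As $h\to0$,
\[
\inf_\omega\rho(G)\ge1-(1+o(1))\sqrt{\frac{8\nu}{1+|1-R|}} .
\]
\item[(b)] Let $\omega=\omega_*$ and $\epsilon>0$. There are $C_\epsilon$ and $h_0$ such that for $h<h_0$, $0<\delta<\frac12$,
\[
k\ge\frac{1+\epsilon}{r}\log\frac{C_\epsilon}{\delta}
\qquad\text{and}\qquad m=\Big\lceil C_\epsilon\log\frac1\delta\Big\rceil,
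\]
every initial error $e$ satisfies
\begin{align}
\big\|\big(\tfrac12(I+G)\big)^mG^ke\big\|_A&\le\delta\|e\|_A, \label{e:final}\\
\|G^ke\|_A&\le\delta\|e\|_A+Cmh^{-1/2}\|Ae\|. \label{e:smooth}
\end{align}
\end{itemize}
\end{theorem}

By part (a), extrapolation increases the optimal rate by a factor of at least $\sqrt{(2-R)/R}$ in the limit when $R<1$. In \eqref{e:final} the number of averaged sweeps does not depend on $h$. For smooth data, in the sense that $\|Ae\|\le Ch\|e\|_A$, the last term of \eqref{e:smooth} is $O(mh^{1/2})\|e\|_A$. For such data and a fixed tolerance, no averaging is needed as $h\to0$.

\subsection{Reduction to a quadratic equation}
For $\mu\ne-1$, equation \eqref{e:M} gives
\begin{equation}
M(\mu I-G)=\frac{\mu+1}{2}F(z),\qquad F(z)=A+z(\tau D+S),\qquad z=2\,\frac{\mu-1}{\mu+1}.
\label{e:F}
\end{equation}
For any skew-symmetric $P$ we have
\begin{equation}
\ip{Pu}{v}=\frac12\sum_{x,y}P_{xy}\big((u_y-u_x)\bar v_x-u_x(\bar v_y-\bar v_x)\big).
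\label{e:skew}
\end{equation}
Since $\|u\|\le Ch^{-1}\|u\|_A$, this identity and (A2) imply
\begin{equation}
\|A^{-1}S\|_A\le C/h .
\label{e:S}
\end{equation}

For $h\le t\le1$ we use the norm $\|u\|_t^2=\|u\|_A^2+t^2\|u\|^2$. In the lemmas, $o(1)$ denotes a quantity that tends to zero as $t\to0$, uniformly in $h\le t$ and in the vectors. We call a real periodic skew-symmetric matrix $P^\infty$ of range $\ell$ a \emph{circulation} if
\[
\sum_yP^\infty_{xy}=0\ \text{ for all }x,\qquad\sum_{x\in\{1,\dots,N\}^d}\sum_yP^\infty_{xy}(y-x)=0 .
\]
The next lemma is proved in Appendix \ref{s:A}.

\begin{lemma}
\label{l:forms}
Let $g$ be a real periodic array, $P_{xy}=A_{xy}g_{xy}$ and $P^\infty_{xy}=A^\infty_{xy}g_{xy}$.
\begin{itemize}
\item[(i)] If the row sums of $P^\infty$ have mean zero, then $|\ip{Pu}{v}|\le o(1)\,t^{-2}\|u\|_t\|v\|_t$.
\item[(ii)] If $g$ is skew-symmetric and $P^\infty$ is a circulation, then $|\ip{Pu}{v}|\le o(1)\,t^{-1}\|u\|_t\|v\|_t$.
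\item[(iii)] If a function $\chi$ on $V$ satisfies $|\chi|\le C$, and $|\chi_x-\chi_y|\le Ct$ for $|x-y|\le\ell$, then $\|\chi v\|_A\le C'\|v\|_t$.
\end{itemize}
\end{lemma}

From now on $\psi$ is a maximizer in \eqref{e:R}, normalized to vanish at a point of $V$. Thus $|\psi|\le C/h$ on $V$. Let $\Phi=\operatorname{diag}(e^{z\psi_x/2})$ and $\tilde F(z)=\Phi^{-1}F(z)\Phi$.

\begin{lemma}
\label{l:normal}
We have
\begin{equation}
\tilde F(z)=A+\big(\tau z+\tfrac18Rz^2\big)D+E(z)+\tau zH(z),
\label{e:normal}
\end{equation}
where $E$ and $H$ are entire and independent of $\tau$, and $E(z)$ is Hermitian for imaginary $z$. For $|z|\le2t$,
\[
|\ip{E(z)u}{v}|\le o(1)\|u\|_t\|v\|_t,\qquad\|H(z)\|\le Ct .
\]
\end{lemma}

\begin{proof}
Put $H=\Phi^{-1}D\Phi-D$ and $E=\Phi^{-1}(A+zS)\Phi-A-\frac18Rz^2D$. The array $p=\partial\psi$ is periodic and hence bounded, which gives the bound for $H$. For imaginary $z$, the matrix $\Phi$ is unitary, $A+zS$ is Hermitian and $z^2$ is real. So $E(z)$ is Hermitian.

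The entries of $\Phi^{-1}(A+zS)\Phi$ are $A_{xy}(1-z\sigma_{xy}/2)e^{zp_{xy}/2}$. Therefore
\begin{gather*}
E(z)=zJ+z^2\big(U-\tfrac18RD\big)+O(|z|^3),\\
J_{xy}=\tfrac12A_{xy}(p-\sigma)_{xy},\qquad U_{xy}=\tfrac18A_{xy}(p^2-2\sigma p)_{xy},
\end{gather*}
where the remainder is measured in the $\ell^2$ operator norm. Since $\psi$ is a maximizer, $[(\sigma-p)\partial\varphi]=0$ for every periodic and every linear $\varphi$. These are the two conditions for $J^\infty$ to be a circulation. The mean row sum of $U^\infty$ is $\frac18[2\sigma p-p^2]=\frac18R[\sigma^2]$, which is also that of $\frac18RD^\infty$. We apply Lemma \ref{l:forms}(ii) to the first term, Lemma \ref{l:forms}(i) to the second, and $\|u\|\le\|u\|_t/t$ to the remainder.
\end{proof}

\subsection{Upper bound for the convergence factor}
Here we prove the right inequality in \eqref{e:main}. The constants may depend on $\epsilon$ and $B$. We write $s=s(\tau)$ and note that $ch\le s\le4\tau/R$.

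\begin{lemma}
\label{l:coercive}
There is $\eta>0$ such that, if $t=\max(|z|,h)\le\eta$ and
\begin{equation}
-(1-\epsilon/2)s\le\Re z\le2h,
\label{e:strip}
\end{equation}
then $F(z)$ is invertible and $\|F(z)^{-1}A\|_A\le Ct/h$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
|\ip{\tilde F(z)v}{v}|\ge c\,\frac ht\,\|v\|_t^2 .
\label{e:coercive}
\end{equation}
Let $\ip{Dv}{v}=1$ and $a=\|v\|_A^2\ge\nu$. Then $\|v\|_t^2$ is comparable to $a+t^2$. By Lemma \ref{l:normal},
\[
\ip{\tilde F(z)v}{v}=q(z)+o(1)(a+t^2),\qquad q(z)=a+\tau z+\tfrac18Rz^2 .
\]
If $a\ge C_1t^2$ with $C_1$ large, the modulus of this expression is at least $a/2$, and \eqref{e:coercive} follows. For $a<C_1t^2$ we put $b=\Im z$ and consider two cases.

If $|b|\le h$, then $t\le Ch$. Since $a\ge\nu$, both roots of $q$ have real part at most $-s$. Hence $|q(z)|\ge\frac18R(\epsilon s/2)^2\ge ch^2$, while the error is $o(1)h^2$.

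If $|b|>h$, then $|b|\ge ct$, and
\[
|\Im q(z)|=\frac R4\,|b|\Big(\frac{4\tau}{R}+\Re z\Big)\ge cht .
\]
The function $\ip{E(\cdot)v}{v}$ is real at $ib$ and is $o(1)t^2$ in the disk of radius $2t$. By Cauchy's estimate its derivative is $o(1)t$ in the disk of radius $t$. Therefore
\[
|\Im\ip{E(z)v}{v}|\le|\Re z|\,o(1)\,t=o(1)\,ht .
\]
The last term of \eqref{e:normal} contributes $O(ht^2)$. So \eqref{e:coercive} holds in all cases if $\eta$ is small.

In particular $F(z)$ is invertible. Let $F(z)u=Af$ and $u=\Phi v$. Since $|\psi\Re z|\le C$, Lemma \ref{l:forms}(iii) applies to $\Phi$ and to $\bar\Phi^{-1}$. Thus
\[
c\,\frac ht\,\|v\|_t^2\le|\ip{Af}{\bar\Phi^{-1}v}|\le C\|f\|_A\|v\|_t,\qquad\|u\|_A\le C\|v\|_t,
\]
which proves the lemma.
\end{proof}

Put $\theta=1-\gamma$ and $\varrho=1-(1-\epsilon)\gamma s$. We claim that
\begin{equation}
\|(\lambda I-T)^{-1}\|_A\le C/h\qquad\text{for }|\lambda|\ge\varrho .
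\label{e:res}
\end{equation}
Write $\lambda=\theta+\gamma\mu$. Then $\lambda I-T=\gamma(\mu I-G)$ and $|\mu|\ge1-(1-\epsilon)s$. If $|\mu|\ge1+h$, the claim holds because $G$ is a contraction. Otherwise
\[
\gamma\theta|1-\mu|^2=\theta+\gamma|\mu|^2-|\lambda|^2\le Ch,
\]
so that $|1-\mu|^2\le C/K$. We have $\Re z=2(|\mu|^2-1)/|1+\mu|^2$. Hence, for large $K$ and small $h$, the point $z$ satisfies the conditions of Lemma \ref{l:coercive}. From \eqref{e:F},
\[
(\mu I-G)^{-1}=\frac{2}{\mu+1}F(z)^{-1}A\,(A^{-1}M)
=\frac1{\mu-1}\Big(I-\frac2{\mu+1}F(z)^{-1}A\Big).
\]
For $|z|\le h$ we use the first expression, with $\|A^{-1}M\|_A\le C/h$ by \eqref{e:M} and \eqref{e:S}. For $|z|>h$ we use the second, with $|\mu-1|\ge ct$. Both give \eqref{e:res}.

To pass to powers we follow the usual proof of the Gearhart--Pr\"uss theorem \cite{Gearhart,Pruss}. By \eqref{e:res} and the resolvent identity,
\[
\|(\varrho e^{i\phi}I-T)^{-1}u\|_A\le C\|((1+h)e^{i\phi}I-T)^{-1}u\|_A .
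\]
We square this and integrate over $\phi$. Since $\rho(T)<\varrho$, Parseval's identity gives
\[
\sum_{j\ge0}\varrho^{-2j}\|T^ju\|_A^2\le C\sum_{j\ge0}(1+h)^{-2j}\|T^ju\|_A^2\le\frac Ch\|u\|_A^2 .
\]
The norms $\|T^ju\|_A$ do not increase. For $k\ge1/h$, each term on the left with $k-1/h\le j\le k$ is therefore at least $c\varrho^{-2k}\|T^ku\|_A^2$. It follows that $\|T^k\|_A\le C\varrho^k$. For $k<1/h$ this bound follows from $\|T\|_A\le1$.

\subsection{Lower bound for the convergence factor}
We restrict the extension in (A2) to the cube in (A1), and compare with the Neumann difference Laplacian of that cube. The min-max principle and $\nu\ge ch^2$ give
\begin{equation}
\nu_j\ge ch^2j^{2/d},\qquad\tr(A^{-1}D)\le C\sum_{j=1}^n(n/j)^{2/d}\le Cn\log(1/h).
\label{e:weyl}
\end{equation}

\subsubsection{Range of the parameters}
Suppose that $\rho(T)\le1-c_0h$ with fixed $c_0>0$. We show that
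\begin{equation}
|\tau|\le Ch,\qquad0<\gamma\le1+O(h\log(1/h)).
\label{e:range}
\end{equation}
Let $Y=\tau A^{-1}D$ and $X=Y+A^{-1}S$. The eigenvalues of $T$ are $1-\gamma/(\zeta+\frac12)$, where $\zeta$ runs over the eigenvalues of $X$. Each $\zeta$ therefore satisfies
\[
\gamma^2<\gamma(1+2\Re\zeta),\qquad|\zeta+\tfrac12|\le|\gamma|/(c_0h).
\]
We average the first inequality over all $\zeta$. Since $\tr X=\tr Y$, this shows that $\gamma$ lies strictly between $0$ and $1+2\tau n^{-1}\tr(A^{-1}D)$. By \eqref{e:weyl}, it only remains to bound $\tau$. The second inequality now gives
\begin{equation}
\rho(X)\le Ch^{-1}\big(1+|\tau|\log(1/h)\big).
\label{e:rhoX}
\end{equation}

The matrix $Y$ is self-adjoint in the energy product, with norm $|\tau|/\nu$. By \eqref{e:weyl}, a bounded number of its eigenvalues have modulus above $\|Y\|_A/4$. So there is a circle about $0$, with radius between $\|Y\|_A/2$ and $\|Y\|_A$, whose distance from the spectrum of $Y$ is at least $c\|Y\|_A$. If $|\tau|/h$ is large, this distance exceeds $\|A^{-1}S\|_A$ by \eqref{e:S}. Then no eigenvalue of $Y+\alpha A^{-1}S$ crosses the circle for $0\le\alpha\le1$, and $\rho(X)\ge c|\tau|/h^2$. For large $|\tau|/h$ and small $h$ this contradicts \eqref{e:rhoX}. Hence \eqref{e:range} holds.

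\subsubsection{The slowest smooth mode}
Let $|\tau|\le Ch$, and let $z_1=O(h)$ be a root of \eqref{e:quad} with real part $-s(\tau)$. Put $F_0(z)=A+(\tau z+\frac18Rz^2)D$. The matrix $A^{-1}F_0(z)$ is normal in the energy product, with eigenvalues
\begin{equation}
(\nu_j+\tau z+\tfrac18Rz^2)/\nu_j .
\label{e:eigs}
\end{equation}
In the disk $|z-z_1|\le h$ these have modulus at least $\frac12$ unless $\nu_j\le Ch^2$. By \eqref{e:weyl}, this leaves a bounded number of indices $j$. So for each fixed $\alpha\in(0,1)$ there is a circle about $z_1$, of radius at most $\alpha h$, at distance at least $c\alpha h$ from the roots of the corresponding quadratics. On this circle all the numbers \eqref{e:eigs} have modulus at least $c\alpha^2$.

Lemma \ref{l:normal} with $t=Ch$ shows that $\|A^{-1}(\tilde F-F_0)\|_A\to0$ on the disk. For small $h$, all convex combinations of $F_0$ and $\tilde F$ are thus invertible on the circle. By the argument principle, $\det F=\det\tilde F$ has a zero inside it. Since $\alpha$ is arbitrary, \eqref{e:F} gives an eigenvalue $1+z_1+o(h)$ of $G$. Therefore, uniformly for $|\tau|\le Ch$ and $0<\gamma\le2$,
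\begin{equation}
1-\rho(T)\le\gamma s(\tau)+o(h).
\label{e:lower}
\end{equation}

Since $\|T^k\|_A\ge\rho(T)^k$, this completes the proof of Theorem \ref{t:1}(a). For part (b), part (a) with $\tau=\tau_*$ shows that the stated parameters give $1-\rho(T)=(1+o(1))r$. Conversely, any parameters with $1-\rho(T)\ge r/2$ satisfy \eqref{e:range} and \eqref{e:lower}. Hence $1-\rho(T)\le(1+o(1))r$. By \eqref{e:s}, equality requires $\tau/\tau_*\to1$ and $\gamma\to1$. This proves Theorem \ref{t:1}.

\subsection{The SOR method without extrapolation}
We now prove Theorem \ref{t:2}. For part (a), put $\xi=1-\rho(G)$. We may assume $\xi\ge c_0h$ with a small $c_0$, so that \eqref{e:range} and \eqref{e:lower} hold with $\gamma=1$. The polynomial $\nu-\tau\xi+\frac18R\xi^2$ is nonnegative for $\xi\le s(\tau)$. Also, $\det G=(1-\omega)^n$ gives $\xi\le4\tau+o(h)$. Thus
\[
\nu\ge\tau\xi-\tfrac18R\xi^2-o(h^2)\ge\tfrac18(2-R)\xi^2-o(h^2).
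\]
Theorem \ref{t:1}(b) gives $\nu\ge\frac18R\xi^2-o(h^2)$. Since $\max(R,2-R)=1+|1-R|$, part (a) follows.

For part (b), we apply Theorem \ref{t:1}(a) with a smaller $\epsilon$ and with $\theta=1-\gamma=Kh$. This gives an integer
\[
k_0\le(1+\epsilon/2)\,r^{-1}\log(C/\delta)\qquad\text{with}\qquad\|T^{k_0}\|_A\le\delta/4 .
\]
In particular $\theta k_0\le C\log(1/\delta)$. Consider the functions
\[
P(\mu)=\mu^{k_0+m}\Big(\frac{1+\mu}2\Big)^m,\qquad f(\mu)=\frac{P(\mu)}{(\theta+\gamma\mu)^{k_0}} .
\]
On $|\mu|=1$, with $a=|1-\mu|^2$, we have $|f|^2=(1-a/4)^m(1-\gamma\theta a)^{-k_0}$. For small $h$ this is at most $1$ if $m\ge8\theta k_0$. On $|\mu|=\frac12$ we have $|f|\le2^{-m}(1-3\theta)^{-k_0}$. We take $C_\epsilon$ so large that $m\ge8\theta k_0$ and the last bound is at most $\delta/4$.

By Cauchy's estimate, the negative powers in the Laurent series of $f$ on $|\mu|\ge\frac12$ sum to at most $\delta/4$ in modulus on the unit circle. Let $P_1$ be the polynomial part of this series. Then
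\[
P=(\theta+\gamma\mu)^{k_0}P_1+P_2,
\]
where the polynomials satisfy $|P_1|\le2$ and $|P_2|\le\delta/4$ on the unit circle. Von Neumann's inequality states that the norm of a polynomial in a Hilbert space contraction is at most its maximum modulus on the unit circle. Hence $\|P(G)\|_A\le2\|T^{k_0}\|_A+\delta/4\le\delta$. For small $h$ we have $k\ge k_0+m$, and \eqref{e:final} follows.

Finally, let $v=(I-G)e$. Then $Mv=Ae$, and \eqref{e:M} gives
\[
\tfrac12\|v\|_A^2+\tau_*\ip{Dv}{v}\le\|Ae\|\,\|v\| .
\]
So $\|v\|_A\le Ch^{-1/2}\|Ae\|$. Since $\|e-(\frac12(I+G))^me\|_A\le\frac m2\|v\|_A$, inequality \eqref{e:smooth} follows from \eqref{e:final}.

\section{Boundary conditions}
\label{sec:4}
\subsection{Dirichlet boundary conditions}
Let $\Omega$ be a bounded Lipschitz domain, in coordinates scaled by the mesh ratios, and let $V=\{x:hx\in\Omega\}$. If the values outside $V$ are prescribed, then $A$ is a principal submatrix of $A^\infty$. Extension by zero and \eqref{e:ell} give (A2). The bounds on $\nu$ follow from the Poincar\'e inequality and a smooth test function. For (A3), let $\kappa$ be the indicator function of $V$. Then $w$ is supported within a bounded distance of the boundary, and its average over a cube of side $m\le1/h$ is $O(1/m)$. The theorems therefore apply to every periodic elliptic scheme on every such domain.

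\subsection{Neumann and Robin boundary conditions}
Now consider the problems of \cite{Darian} on the unit square, with $h=\Delta x=\beta\Delta y$. Each side carries either a Dirichlet condition or a condition $\partial u/\partial n+\alpha u=0$ with a real constant $\alpha$, imposed through a ghost node. We assume that the lowest eigenvalue $\Lambda$ of $-\nabla^2$ with these conditions is positive. In the notation of \cite{Darian}, $\Lambda$ is the limit of $k_x^2+k_y^2$, where a square is given a negative sign in the hyperbolic case.

Let $B_1$ and $B_2$ be the negative undivided second differences in the two directions, after elimination of the ghost nodes. Multiplying the rows by the trapezoidal weights $W$ does not change the iteration, and gives the symmetric matrix
\begin{equation}
A=W(B_1+\beta^2B_2-\vartheta B_1B_2).
\label{e:hoc}
\end{equation}
Here $\vartheta=0$ for the second-order scheme and $\vartheta=(1+\beta^2)/12$ for the HOC scheme. The quadratic form of $W(B_1+B_2)$ is a sum of squared differences with weights $1$ or $\frac12$, plus boundary terms $O(h)|u_x|^2$. By the trace inequality it is at least $c\|\nabla u\|^2-Ch^2\|u\|^2$.

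The matrices $B_1$ and $B_2$ commute, and their eigenvalues $b_1,b_2$ lie in $[-Ch^2,4+Ch]$. For the HOC scheme the eigenvalues of $W^{-1}A$ are
\[
b_1\big(1-\tfrac1{12}b_2\big)+\beta^2b_2\big(1-\tfrac1{12}b_1\big)\ge c(b_1+b_2)-Ch^2,
\]
and the same bound holds for $\vartheta=0$. The smallest one thus has $b_1,b_2=O(h^2)$. By the standard convergence of the one-dimensional eigenvalues, it equals $h^2(\Lambda+o(1))$. It follows that $\|\nabla u\|+h\|u\|\le C\|u\|_A$.

We extend $u$ by zero across the Dirichlet sides and by even reflection across the other sides, and multiply by a cutoff with differences $O(h)$. This gives (A2), and (A3) holds as before. For the line method $W^{-1}D=(1-2\vartheta)B_1+2\beta^2I+O(h)$ has eigenvalues bounded below by a positive constant. For the point method $W^{-1}D=[\sigma^2]I+O(h)$. So (A1) holds in both cases, and for the point method
\begin{equation}
\nu=\frac{h^2(\Lambda+o(1))}{[\sigma^2]},\qquad[\sigma^2]=2(1+\beta^2)-4\vartheta .
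\label{e:nu}
\end{equation}

\section{Second-order and high-order schemes}
\label{sec:5}
\subsection{Natural ordering}
Suppose that $c_{xy}=c_k$ and $\sigma_{xy}=\sigma_k$ depend only on $k=y-x$. Then we can take $N=1$, so $\psi$ is linear, and \eqref{e:R} becomes
\begin{equation}
R=\frac{b^T\big(\sum_kc_kkk^T\big)^{-1}b}{\sum_kc_k\sigma_k^2},\qquad b=\sum_kc_k\sigma_kk .
\label{e:Rnat}
\end{equation}
The horizontal, vertical and diagonal weights of \eqref{e:hoc} are $1-2\vartheta$, $\beta^2-2\vartheta$ and $\vartheta$. For the row-wise point method, the numerator in \eqref{e:Rnat} is $2(1-2\vartheta)^2+2\beta^2$. This gives $R=1$ for the second-order scheme. For the HOC scheme it gives
\begin{equation}
R=\frac{25+\beta^2}{30},\qquad
\omega_*=2-\frac{2h}{5}\sqrt{\frac{(25+\beta^2)\Lambda}{1+\beta^2}}+o(h).
\label{e:whoc}
\end{equation}
To leading order, this is the value at which the two real roots of the quartic equation in \cite{Darian} merge.

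For $\beta=1$ and Dirichlet conditions, we obtain
\[
2-\omega_*\simeq2\sqrt{26/25}\,\pi h\simeq2.04\pi h,\qquad r\simeq\sqrt{72/13}\,\pi h\simeq2.35\pi h .
\]
These are Garabedian's values. The rate exceeds both the optimal SOR rate $1.79\pi h$ of \cite{ALY} and the value $2.19\pi h$ that Young's formula would predict.

Formula \eqref{e:Rnat} applies equally when the variables do not separate. The compact 19-point scheme on a cubic mesh has weight $2$ for face neighbors and $1$ for edge neighbors. Then $b=(4,8,12)$, $\sum c_kkk^T=12I$ and $\sum c_k=24$, so $R=7/9$. For central differences with one-dimensional weights $c_1,\dots,c_m$, in any dimension and with any mesh ratios,
\[
R=\frac{\big(\sum_jjc_j\big)^2}{\sum_jc_j\ \sum_jj^2c_j}.
\]
For the fourth-order weights $(16,-1)$ this is $49/45$.

\subsection{Line method and serpentine ordering}
For the line method applied to \eqref{e:hoc}, the row index $\psi=j$ gives $\partial\psi=\sigma$ on all couplings, so $R=1$. The same function is a maximizer for the point method in the serpentine ordering. Indeed, $\sigma-\partial\psi$ is then a constant flow along each row, with alternating directions, so it defines a circulation. Thus $R[\sigma^2]=2\beta^2$ for both schemes, and \eqref{e:opt} and \eqref{e:nu} give
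\[
r=(2+o(1))\sqrt\Lambda\,\Delta y .
\]
To leading order, this is the optimal rate of line SOR given in \cite{Darian}. Here it is obtained without solving tridiagonal systems.

\section{Conclusions}
\label{conclusions}
We determined the asymptotically optimal parameters of extrapolated SOR for periodic elliptic schemes with periodic orderings, under assumptions (A1)--(A3). The relaxation parameter is $2/(1+\sqrt{2R\nu})$, the extrapolation parameter can be taken slightly below one, and the rate is $\sqrt{8\nu/R}$. The domain and the boundary conditions enter only through $\nu$, as in Young's theory. The corresponding energy-norm estimate has a mesh-independent constant. The same relaxation parameter can be used in ordinary SOR, with averaging only in the last sweeps. All the results are leading-order statements as $h\to0$. Table \ref{t:summary} summarizes them for the point methods on the unit square.

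\begin{table}[h]
\footnotesize
\centering
\renewcommand{\arraystretch}{2.3}
\caption{Optimal extrapolated point SOR for the boundary conditions of Section \ref{sec:4} with $\Lambda>0$. To leading order, $\omega_*=2-Rr$ and $\rho(T)=1-r$.}
\label{t:summary}
\begin{tabular}{|c|c|c|c|}\hline
Scheme & Ordering & $R$ & $\lim r/(h\sqrt\Lambda)$\\\hline
Second-order & natural & $1$ & $\dfrac{2}{\sqrt{1+\beta^2}}$\\\hline
Second-order & serpentine & $\dfrac{\beta^2}{1+\beta^2}$ & $\dfrac2\beta$\\\hline
HOC & natural & $\dfrac{25+\beta^2}{30}$ & $\dfrac{12}{\sqrt{(1+\beta^2)(25+\beta^2)}}$\\\hline
HOC & serpentine & $\dfrac{6\beta^2}{5(1+\beta^2)}$ & $\dfrac2\beta$\\\hline
\end{tabular}
\end{table}

\appendix
\section{Proof of Lemma \ref{l:forms}}
\label{s:A}
In parts (i) and (ii) we replace $u$ and $v$ by their extensions to $\Z^d$. Let $\hat w_x$ be the sum of $w_y$ over a ball of fixed, sufficiently large radius about $x$. It is bounded. Given $\alpha>0$, assumption (A3) provides $m$ such that, for small $h$, the average of $\hat w$ over every cube of side $m$ is at most $\alpha$. We tile $\Z^d$ by such cubes. On each cube we split $u$ into its mean and a remainder, and apply the Poincar\'e inequality. This gives $\sum\hat w|u|^2\le2\alpha\|u\|^2+Cm^2\|\nabla u\|^2$. Since $\alpha$ is arbitrary,
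\begin{equation}
\sum_x\hat w_x|u_x|^2\le o(1)\,t^{-2}\|u\|_t^2 .
\label{e:thin}
\end{equation}

\subsection*{Part (i)}
Replacing $u_y$ by $u_x$ in $\sum P_{xy}u_y\bar v_x$ causes an error of at most $C\|\nabla u\|\|v\|$. The row sums of $P$ are $\kappa_xp_x+O(w_x)$, where $p$ is periodic with mean zero. Such a function is a sum of first differences of periodic functions. Summation by parts in $\sum\kappa_xp_xu_x\bar v_x$ then gives
\[
|\ip{Pu}{v}|\le C\Big(\|\nabla u\|\|v\|+\|u\|\|\nabla v\|+\sum_x\hat w_x|u_x||v_x|\Big).
\]
The first two terms are at most $Ct^{-1}\|u\|_t\|v\|_t$. The last is bounded by \eqref{e:thin} and the Cauchy--Schwarz inequality.

\subsection*{Part (ii)}
Join the points of $\Z^d$ at distance at most $\ell$, and take the quotient by $N\Z^d$. This is a finite connected multigraph, in which each oriented edge carries a displacement $y-x$. A circulation is a real cycle on this graph with zero total displacement. These linear conditions have integer coefficients, so a circulation is a linear combination of integer ones. An integer cycle on a connected graph is the net edge count of one closed walk. If its displacement is zero, the walk lifts to a closed walk in $\Z^d$. Consequently
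\begin{equation}
P^\infty=\sum_{k\in N\Z^d}Z^{(k)},
\label{e:loops}
\end{equation}
where the $Z^{(k)}$ are the translates of one finitely supported skew-symmetric matrix with zero row sums.

The value $\ip{Z^{(k)}u}{v}$ is unchanged when constants are added to $u$ and $v$. It is therefore bounded by a constant times the product of the norms of $\nabla u$ and $\nabla v$ on a fixed cube about $k$. For $P'=\sum_k\kappa_kZ^{(k)}$ we obtain
\begin{equation}
|\ip{P'u}{v}|\le C\|\nabla u\|\|\nabla v\| .
\label{e:curl}
\end{equation}
The matrix $P-P'$ is skew-symmetric, with range $\ell$ and entries $O(\hat w_x)$. By \eqref{e:skew} its form is bounded by $C(\|\nabla u\|\|\hat wv\|+\|\hat wu\|\|\nabla v\|)$. Together with \eqref{e:thin} and \eqref{e:curl}, this proves (ii).

\subsection*{Part (iii)}
By linearity it is enough to consider the class of real $\chi$ with $|\chi|\le\frac12$ and $|\chi_x-\chi_y|\le t$ for $|x-y|\le\ell$. Let $a$ be the supremum of $\|\chi v\|_A$ over this class. The class is closed under squaring, and
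\begin{equation}
\|\chi v\|_A^2=\Re\ip{Av}{\chi^2v}-\frac12\sum_{x,y}A_{xy}(\chi_x-\chi_y)^2v_y\bar v_x .
\label{e:ims}
\end{equation}
Hence $a^2\le a\|v\|_A+Ct^2\|v\|^2$, which gives $a\le C\|v\|_t$.

\section{Positivity of $R$}
\label{s:B}
The choice $\psi=0$ shows that $R\ge0$. Suppose that $R=0$. Then $\psi=0$ is a maximizer, so $S^\infty_{xy}=\frac12c_{xy}\sigma_{xy}$ is a circulation. By \eqref{e:loops}, the matrix $S^\infty$ satisfies the bound \eqref{e:curl}.

Let $Q$ be a cube of large side $m$. A block contains at most $m^{d-1}$ of its points. We can therefore choose a block such that the later blocks contain between one third and two thirds of $Q$. Let $f$ be the indicator function of these later blocks. Then $\sigma_{xy}(f_y-f_x)=(f_y-f_x)^2$. Let $\varphi$ be a finitely supported real cutoff that equals $1$ on $Q$ and has $\|\nabla\varphi\|^2\le Cm^{d-2}$. Identity \eqref{e:ims}, applied to $A^\infty$ with $\chi=f$ and $v=\varphi$, gives
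\[
\ip{A^\infty(f\varphi)}{f\varphi}=\ip{A^\infty\varphi}{f\varphi}+2\ip{S^\infty(f\varphi)}{\varphi}
\le C\|\nabla\varphi\|\,\|\nabla(f\varphi)\| .
\]
By \eqref{e:ell}, $\|\nabla(f\varphi)\|^2\le Cm^{d-2}$. On the other hand, the isoperimetric inequality in $Q$ gives $\|\nabla(f\varphi)\|^2\ge cm^{d-1}$. This is a contradiction for large $m$, so $R>0$.

\end{document}
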